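\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\po}{\operatorname{do}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\An}{\operatorname{An}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\renewcommand{\emptyset}{\varnothing}

\title{External Validity at Scale:\\ Transportability Across Populations in Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transportability theorem of Pearl and Bareinboim, and the complete criteria that followed it, assume that individuals do not affect one another. We allow every mechanism to respond to the population distribution of designated variables, its own output included, so that a policy acts through an equilibrium. For this model we give a necessary and sufficient graphical condition for transporting a conditional causal effect. The condition allows arbitrary hidden confounding, any number of populations, and arbitrary lists of small trials and large randomized designs. It can be checked in polynomial time, and it reduces to the known criterion for general transportability when individuals do not interact. Its new ingredient determines when randomization in a source can recreate the environment that the policy would produce in the target. When the condition holds, the effect is obtained from explicit calibration equations. We also characterize the cases in which finitely many experiments, chosen in advance, are enough.

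\medskip\noindent
\emph{Key words and phrases:} Transportability, external validity, interference, equilibrium effects, experimental design.
\end{abstract}

\section{Introduction: Shared Mechanisms vs.\ Shared Environments}

Experiments are run on a few people so that decisions can be made for many. Two things change on the way. The decision concerns a different population, and it is applied on a different scale.

The first change is well understood. Pearl and Bareinboim (2014) marked on a \emph{selection diagram} the mechanisms in which two populations may differ. They proved that an effect can be transported whenever the do-calculus separates these marks from the do-operators (their Theorem~1), and they gave sufficient graphical conditions (their Theorems~2 and~3). Necessary and sufficient conditions are known for one source (Bareinboim and Pearl, 2012), for several sources with limited experiments (Bareinboim and Pearl, 2014), and for conditional effects and arbitrary lists of experiments (Lee, Correa and Bareinboim, 2020). The theory has since been extended to soft interventions (Correa and Bareinboim, 2020) and to counterfactuals (Correa, Lee and Bareinboim, 2022).

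In all these results a person's response depends on that person's own variables, so the second change plays no role. Yet the risk of infection depends on how many others are infected, and the return to training depends on how many others are trained. Two populations can then share a mechanism and still expose it to different \emph{environments}. This is a longstanding objection to extrapolating from trials (Garfinkel, Manski and Michalopoulos, 1992; Heckman, Lochner and Taber, 1998; Deaton and Cartwright, 2018). It has led to models in which individuals respond to population aggregates (Manski, 1993; Wager and Xu, 2021) and to designs that vary the fraction treated (Hudgens and Halloran, 2008; Baird et al., 2018). We borrow both ideas.

Several graphical approaches address related questions. Sherman and Shpitser (2018) characterize identification under interference within one population. Weinstein and Blei (2024) let distributions of lower-level variables act as causes in hierarchical models. Du et al.\ (2026) transport effects between networks, using a particular diagram with two selection variables. Dadgostari and Nazemi (2026) transport systems with feedback by combining source mechanisms with mechanisms re-estimated in the target. Ejaz and Bareinboim (2026) study identification across combinations of related objects. Rabel and Runge (2026) give an identification strategy for dependent data and leave its general completeness open. To our knowledge, no necessary and sufficient graphical condition was known for transport between populations whose members interact through aggregates.

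We provide one in Theorem~\ref{main}. The known criterion asks, for each confounded group of variables, for a population that shares the group's mechanisms and an experiment that isolates them. Two things must be added. That population must be able to recreate the environment which the group would face in the target. Moreover, all three requirements must also hold for the groups that generate this environment. Theorem~\ref{fixed} determines when the experiments can be fixed in advance. In the remaining transportable cases, no formula built from a fixed finite set of experiments is valid.

Section~\ref{prelim} collects the standard tools, and Section~\ref{examples} shows through three examples what interaction changes. Section~\ref{formal} defines the problem and the graphical notion of reproducing an environment. Section~\ref{criterion} contains the two theorems, and Section~\ref{conclusions} discusses their limits. The constructions that prove necessity are in the Appendix.

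\section{Preliminaries: Causal Models, Districts and Hedges}\label{prelim}

The material of this section is known (Tian and Pearl, 2002; Tian, 2004; Huang and Valtorta, 2006; Shpitser and Pearl, 2006). We state it in the form we need.

\subsection{Structural Equations and Their Factors}

A causal diagram $G$ is an acyclic directed graph on a finite set $V$ of variables, together with bidirected edges, which we call \emph{arcs}. Each variable has finitely many states and obeys an equation $v_i=f_i(\pa_i,u_i)$. The errors $U_A$ and $U_B$ are independent whenever $A$ and $B$ are disjoint and no arc joins them.

A set of variables is \emph{connected} if the arcs inside it connect it. Its maximal connected subsets are its \emph{districts}. A \emph{sink} of a set is a member with no child in the set. We write $\An_W(M)$ for the set of variables from which a directed path, possibly of length zero, leads into $M$ and has no vertex in $W$.

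For $C\subseteq V$ define the factor
\[
Q[C](v)=\Pr\{f_i(\pa_i,U_i)=v_i\text{ for all }i\in C\}.
\]
We assume that all factors are strictly positive; see Kivva et al.\ (2022) for the role of this assumption. The law of $V\setminus T$ under $\po(T=t)$ is $Q[V\setminus T]$. The definition gives
\begin{equation}\label{factor}
Q[C]=\prod_{D\text{ district of }C}Q[D],
\qquad
\sum_{v_i}Q[C]=Q[C\setminus\{i\}]\quad\text{if $i$ is a sink of }C.
\end{equation}
Summing out sinks one at a time shows that $\An_X(M)$ has law $Q[\An_X(M)]$ under $\po(x)$.

\subsection{Isolating a Factor}

\begin{definition}[Hedge, isolation]
A \emph{hedge} for a connected set $D$ is a connected set $F\supsetneq D$ all of whose sinks lie in $D$. A set $T$ \emph{isolates} $D$ if $T$ is disjoint from $D$ and meets every hedge for $D$.
\end{definition}

\begin{lemma}\label{isolate}
If $T$ isolates $D$, then $Q[D]$ is obtained from the distributions $P(v\mid\po(t))$ by sums, products and quotients. Isolation can be tested in polynomial time.
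\end{lemma}

\begin{proof}
Let $\emptyset=C_0\subset C_1\subset\cdots$ be the initial segments of a set $C$ in a topological order. By \eqref{factor}, each $Q[C_j]$ is a marginal of $Q[C]$, and the factor of a district of $C$ is the product of the ratios $Q[C_j]/Q[C_{j-1}]$ over the steps that add a member of that district.

Suppose $T\cap D=\emptyset$, and let $F$ be the district of $V\setminus T$ containing $D$. While $F$ has a sink outside $D$, delete that sink and pass to the district containing $D$. The factor $Q[F]$ remains computable, and the process stops at $D$ or at a hedge disjoint from $T$. A hedge disjoint from $T$ stays inside $F$ throughout, since it is connected and any sink of $F$ lying in it is one of its own sinks. So the process stops at $D$ exactly when $T$ isolates $D$.
\end{proof}

\subsection{Conditional Effects}\label{conditional}

Let $X,Y,Z$ be disjoint and put $A=\An_X(Y\cup Z)$. Form an undirected multigraph $\Gamma$ on $A$ from the arcs inside $A$ and the arrows inside $A$ whose tails are not in $Z$. The \emph{relevant set} $R=R(Y,Z)$ is the union of the components of $\Gamma$ that meet $Y$. It is a union of districts of $A$, and it equals $A$ when $Z=\emptyset$. The factors $Q[R]$ and $Q[A\setminus R]$ have no common argument outside $X\cup Z$. The second therefore cancels on conditioning, and
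\begin{equation}\label{cond}
P(y\mid\po(x),z)\ \propto\sum_{v_{R\setminus(Y\cup Z)}}\ \prod_{D\text{ district of }R}Q[D](v),
\end{equation}
where $\propto$ means equality after normalizing over $y$.

\section{Inference Across Interacting Populations: Motivating Examples}\label{examples}

In each example there is one source, where experiments are possible, and a target, which can only be observed. We want the distribution of $Y$ if everyone in the target were given $X=x$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
 sel/.style={fill=black,inner sep=2.5pt},
 agg/.style={->,very thick,dotted}]
\begin{scope}
\node (x) at (0,0) {$X$}; \node (y) at (2,0) {$Y$};
\node (a) at (1,1.3) {Age}; \node[sel] (s) at (1,2.2) {};
\draw[->] (s)--(a); \draw[->] (a)--(x); \draw[->] (a)--(y); \draw[->] (x)--(y);
\draw[<->,dashed] (x) to[bend right=35] (y);
\draw[agg] (y) to[out=35,in=-35,looseness=6] (y);
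\node at (1,-1) {(a)};
\end{scope}
\begin{scope}[xshift=4.6cm]
\node (x) at (0,0) {$X$}; \node (y) at (2,0) {$Y$};
\node (c) at (1,1.3) {$C$}; \node[sel] (s) at (1,2.2) {};
\draw[->] (s)--(c); \draw[->] (x)--(c); \draw[->] (c)--(y); \draw[->] (x)--(y);
\draw[<->,dashed] (x) to[bend right=35] (y);
\draw[agg] (c) to[bend left=45] (y);
\node at (1,-1) {(b)};
\end{scope}
\begin{scope}[xshift=8.8cm]
\node (x) at (0,0) {$X$}; \node (y) at (2.8,0) {$Y$};
\node (c1) at (0,1.3) {$C_1$}; \node (c2) at (1.4,1.3) {$C_2$};
\node (c3) at (2.8,1.3) {$C_3$}; \node[sel] (s) at (0,2.2) {};
\draw[->] (s)--(c1); \draw[->] (x)--(c1); \draw[->] (c1)--(c2);
\draw[->] (c2)--(c3); \draw[->] (c3)--(y); \draw[->] (x)--(y);
\draw[<->,dashed] (x) to[bend right=25] (y);
\draw[<->,dashed] (c2) to[bend left=50] (c3);
\draw[agg] (c3) to[bend left=55] (y);
\node at (1.4,-1) {(c)};
\end{scope}
\end{tikzpicture}
\caption{Diagrams for Examples~\ref{ex1}--\ref{ex3}. A square marks a mechanism that may differ between the populations, and a dashed arc marks confounding. A dotted arrow means that its head responds to the \emph{population distribution} of its tail.}\label{fig}
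\end{figure}

\begin{example}\label{ex1}
In Figure~\ref{fig}(a), $X$ is vaccination and $Y$ is infection. The populations differ only in their age distributions. A person's risk depends on the prevalence of infection. Any fraction of the source can be vaccinated.
\end{example}

Without the dependence on prevalence, we would reweight the age-specific risks by the target's age distribution. Here those risks are measured at the prevalences that the source can reach, and the target may settle at a quite different one. We shall see that the effect is not transportable.

\begin{example}\label{ex2}
In Figure~\ref{fig}(b), a treatment $X$ affects a binary contact behavior $C$, and does so differently in the two populations. The risk of infection $Y$ depends on the share $s$ of people with $C=1$. In the source, $X$ can be tested only in a small trial, but $C$ can be assigned throughout the population.
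\end{example}

The usual transport formula is $\sum_cP(y\mid\po(x),c)P^*(c\mid x)$, with $P^*$ denoting the target. Suppose the risk under $x$ is $0.1+0.8cs$, the source has $s=0.25$, and $P^*(C=1\mid x)=0.75$. The formula returns $0.25$, whereas the true risk is $0.55$. There is a remedy. Assign $C$ in the source by a lottery $\lambda$ with probabilities $P^*(c\mid x)$, and run the small trial on a sample exempted from the lottery. Then
\begin{equation}\label{exformula}
P^*(y\mid\po(x))=\sum_cP(y\mid\po(x),c;\lambda)\,P^*(c\mid x).
\end{equation}
The effect of treating everyone is thus found without treating everyone anywhere. The target data are used twice, to choose the experiment and to weight its results.

\begin{example}\label{ex3}
In Figure~\ref{fig}(c), a subsidy $X$ affects access to training $C_1$, then enrollment $C_2$, skill $C_3$ and wages $Y$. Wages also depend on the distribution of skill. People enroll partly because of how much they stand to learn. Besides a small trial of $X$, the source can assign $C_1$, $C_2$ or both on a large scale.
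\end{example}

Assigning enrollment overrides the one difference between the populations. But it also destroys self-selection, and no lottery on $C_2$ need yield the target's distribution of skill. A lottery on $C_1$ alone does yield it. Thus a design may fail by controlling too many variables, as well as too few.

\section{Formalizing Transportability in Equilibrium}\label{formal}

\subsection{Selection Diagrams with Aggregates}

We index finitely many populations by $k$, with $k=*$ for the target. Each is idealized as infinite, so that a small sample has no influence on population distributions.

\begin{definition}[Selection diagram with aggregates]
Such a diagram consists of a causal diagram $G$, a set $S_k\subseteq V$ for each population, with $S_*=\emptyset$, and a family $\cA_i$ of subsets of $V$ for each variable $i$. The members of $\cA_i$ are the \emph{aggregates} read by $i$. We write $\cA(C)=\bigcup_{i\in C}\cA_i$.
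\end{definition}

The set $S_k$ lists the mechanisms of population $k$ that may differ from the target's. An \emph{environment} $m$ specifies a distribution $m_M$ on the states of each $M\in\cA(V)$. The equations of population $k$ are
\begin{equation}\label{sem}
v_i=f_i^k\bigl(\pa_i,u_i,(m_M)_{M\in\cA_i}\bigr).
\end{equation}
An aggregate read by $i$ may contain $i$ and its descendants, so feedback is unrestricted. Parents, paths and sinks always refer to the ordinary arrows of $G$. For fixed $m$, equation \eqref{sem} is an ordinary causal model, with distributions $P^k_m$ and factors $Q^k_m$. The factor $Q^k_m[C]$ depends on $m$ only through $\cA(C)$.

\begin{definition}[Design, equilibrium]
A \emph{design} $\lambda$ is a probability distribution on interventions $\po(W=w)$, the empty intervention included. Each individual receives a draw from $\lambda$, independently of that individual's errors. The design has \emph{type} $W$ if all its interventions set exactly $W$. An \emph{equilibrium} of $\lambda$ in population $k$ is a fixed point of the map
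\[
\Phi^k_\lambda(m)_M(v_M)=\sum_{(W,w)}\lambda(W,w)\,P^k_m(v_M\mid\po(w)),
\]
where variables in $W$ take their assigned values.
\end{definition}

\begin{definition}[Model]
A \emph{model} of the diagram gives each population equations \eqref{sem} and an error distribution that respects the arcs of $G$, subject to three conditions.
\begin{enumerate}
\item The functions of the variables outside $S_k$, and the joint law of their errors, are the same in population $k$ as in the target.
\item All factors $Q^k_m[C]$ are strictly positive and continuous in $m$.
\item Every design has a unique equilibrium $m^k(\lambda)$ in every population.
\end{enumerate}
\end{definition}

Existence in the last condition follows from Brouwer's theorem. We shall use uniqueness through the following observation.
\begin{quote}
\emph{Slice principle.} Prescribe $m_M$ for some of the aggregates. If $\Phi^k_\lambda$ maps the set of environments with these values into itself, then $m^k(\lambda)$ has these values.
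\end{quote}
Indeed, that set is nonempty, compact and convex, so it contains a fixed point.

\subsection{Transportability: Data and Definition}

Each population comes with two lists $\cW_k\subseteq\cT_k$ of subsets of $V$. The sets in $\cW_k$ can be assigned on any scale, and those in $\cT_k$ at least in a small trial. A design is \emph{available} in $k$ if each of its interventions sets a member of $\cW_k$. Different members may be mixed in one design. The \emph{data} are the distributions
\[
P^k(v\mid\po(t);\lambda):=P^k_{m^k(\lambda)}(v\mid\po(t))
\]
for all $k$, all available $\lambda$, all $T\in\cT_k$ and all values $t$. Since $\cW_k\subseteq\cT_k$, the data determine $m^k(\lambda)$. A population that is only observed has $\cW_k=\cT_k=\{\emptyset\}$, and one that supplies no data has empty lists.

A \emph{policy} is a design $\alpha$ of type $X$ in the target. It need not be available. It is \emph{uniform} if it gives everyone the same $x$. We write $\mu=m^*(\alpha)$ for its equilibrium. The effect of interest is
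\[
P^*(y\mid\po(x),z;\alpha)=P^*_\mu(y\mid\po(x),z).
\]
Varying $x$ at fixed $\alpha$ gives direct effects, and varying $\alpha$ at fixed $x$ gives spillover effects.

\begin{definition}[Transportability]
The effect of $X$ on $Y$ given $Z$ is \emph{transportable} if, for every choice of finite state spaces, any two models with the same data agree on $P^*(y\mid\po(x),z;\alpha)$ for all $x,y,z$ and $\alpha$.
\end{definition}

The aggregates cannot simply be treated as further variables in an ordinary selection diagram. They do not vary between the individuals of a study, and the experimenter can move them only through $\lambda$. Which of their values are attainable is part of the problem.

\subsection{Reproducing an Environment}

For a family $\cM$ of aggregates and a set $W$, let $\cl_W(\cM)$ be the smallest family that contains $\cM$ and, along with any $M$, contains every member of $\cA(\An_W(M))$. It collects the aggregates that can influence $\cM$ while $W$ is being assigned.

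\begin{definition}[Reproduction]\label{reproduce}
Given $W$, the \emph{cone} and the \emph{border} of an aggregate $M$ are
\[
K=\An_W(M),\qquad B=W\cap\bigl(M\cup\pa(K)\bigr).
\]
The set $W$ \emph{reproduces} $\cM$ in population $k$ if every $M\in\cl_W(\cM)$ satisfies:
\begin{enumerate}
\item[(R1)] $K$ is disjoint from $S_k\cup X$;
\item[(R2)] $\An_X(B)$ is disjoint from $K$, and no arc joins the two sets.
\end{enumerate}
\end{definition}

By (R1), the mechanisms left running between the border and $M$ are those of the target under the policy. By (R2), the target delivers values to the border as if by lottery. Condition (R2) is of back-door type. Related conditions govern imitation learning (Zhang, Kumor and Bareinboim, 2020) and the interventional borders of causal bandits (Lee and Bareinboim, 2018).

\begin{lemma}\label{mimic}
Suppose $W$ reproduces $\cM$ in population $k$. Let $\lambda$ be a design of type $W$ that gives the border of each $M\in\cl_W(\cM)$ the distribution it has in the target under $\alpha$. Then $m^k(\lambda)$ agrees with $\mu$ on $\cl_W(\cM)$. One such design is the distribution of $W$ in the target under $\alpha$.
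\end{lemma}

\begin{proof}
Let $m$ be any environment that agrees with $\mu$ on $\cl_W(\cM)$, and take $M$ in this family. Both $M$ and $\pa(K)$ lie in $K\cup B$. Solving the equations of $K$ in population $k$, at environment $m$, therefore gives $V_M=g(V_B,U_K)$ for some function $g$. By (R1) and the inclusion $\cA(K)\subseteq\cl_W(\cM)$, the same identity holds in the target under $\alpha$, with the same $g$ and the same law of $U_K$.

In population $k$, the design makes $V_B$ independent of $U_K$. In the target, $V_B$ is a function of the assigned value of $X$ and of the errors of $\An_X(B)$, so it is independent of $U_K$ by (R2). Its law is the same in both cases. Hence $\Phi^k_\lambda(m)_M=\mu_M$, and the slice principle applies.
\end{proof}

\section{Transportability in Equilibrium---A Complete Graphical Criterion}\label{criterion}

Let $R$ be the relevant set of the query and put $\cN=\cl_X(\cA(R))$.

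\begin{definition}[Needed and covered districts]
The \emph{needed} districts are the districts of $R$ and those of the sets $\An_X(M)$, $M\in\cN$. A connected set $D$ is \emph{covered} if there is a single population $k$ in which:
\begin{enumerate}
\item[(C1)] $D\cap S_k=\emptyset$;
\item[(C2)] some $T\in\cT_k$ isolates $D$;
\item[(C3)] some $W\in\cW_k$ reproduces $\cA(D)$.
\end{enumerate}
\end{definition}

Suppose each needed $D$ is covered, by a population $k(D)$. For an available design $\lambda$, Lemma~\ref{isolate} computes from the data the function
\[
q_D(v;\lambda)=Q^{k(D)}_m[D](v)\quad\text{at }m=m^{k(D)}(\lambda).
\]
The \emph{calibration equations} have as unknowns a distribution $\nu_M$ for each $M\in\cN$ and a design $\lambda_D$, available in $k(D)$, for each needed $D$. They read
\begin{align}
m^{k(D)}(\lambda_D)_M&=\nu_M &&(D\text{ needed},\ M\in\cA(D)),\label{cal1}\\
\sum_{v_{(X\cup\An_X(M))\setminus M}}\alpha(v_X)\prod_{D\text{ district of }\An_X(M)}q_D(v;\lambda_D)&=\nu_M(v_M)&&(M\in\cN).\label{cal2}
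\end{align}
The first says that every factor is measured in the environment $\nu$. The second says that the measured factors regenerate $\nu$. Both involve only the data and the policy.

\begin{theorem}\label{main}
The effect of $X$ on $Y$ given $Z$ is transportable if and only if every needed district is covered. Moreover:
\begin{enumerate}
\item If the condition holds, the calibration equations have a solution for every $\alpha$, and every solution gives
\begin{equation}\label{formula}
P^*(y\mid\po(x),z;\alpha)\ \propto\sum_{v_{R\setminus(Y\cup Z)}}\ \prod_{D\text{ district of }R}q_D(v;\lambda_D).
\end{equation}
\item If it fails, two models with the same data disagree on the effect of a uniform policy.
\item The condition can be tested in polynomial time. This holds whether each list is written out or is specified as all subsets of a given set.
\end{enumerate}
\end{theorem}

\begin{proof}
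1. Every needed $D$ has $\cA(D)\subseteq\cN$. Thus \eqref{cal1} and (C1) imply
\begin{equation}\label{key}
q_D(v;\lambda_D)=Q^*_m[D](v)\quad\text{for every environment $m$ that extends }\nu .
\end{equation}
For such $m$, the left side of \eqref{cal2} equals $\Phi^*_\alpha(m)_M(v_M)$ by \eqref{factor}.

To obtain a solution, let $\nu$ be the restriction of $\mu$ to $\cN$. By (C3) and Lemma~\ref{mimic}, there are designs satisfying \eqref{cal1}. Equation \eqref{cal2} then holds because $\mu$ is a fixed point of $\Phi^*_\alpha$.

Now take any solution. By \eqref{cal2}, the map $\Phi^*_\alpha$ sends extensions of $\nu$ to extensions of $\nu$. By the slice principle, $\mu$ extends $\nu$. Substituting \eqref{key} with $m=\mu$ into \eqref{cond} gives \eqref{formula}. The set of solutions depends only on the data and $\alpha$, so the effect is transportable.

2. This is proved in the Appendix.

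3. There are at most $|V|(1+|\cA(V)|)$ needed districts. For explicit lists, (C2) is tested by Lemma~\ref{isolate} and (C3) by graph searches. If $\cT_k$ consists of all subsets of $T_0$, it suffices to test $T_0\setminus D$.

If $\cW_k$ consists of all subsets of $W_0$, start with $W=W_0$ and repeat the following step. If (R1) fails for some $M\in\cl_W(\cA(D))$, reject. Otherwise, if (R2) fails for such an $M$, it fails with $B$ replaced by a single $b\in B$; delete this $b$ from $W$. If neither fails, accept. To see that this is correct, note that shrinking $W$ can only enlarge the closure and the cones. A failure of (R1) therefore persists for every subset of $W$, and a failure of (R2) at $b$ persists for every subset containing $b$. So every reproducing subset of $W_0$ remains inside $W$, and there is none if we reject.
\end{proof}

If no variable reads an aggregate, take $\cW_k=\cT_k$. Then (C3) adds nothing to (C2), and the needed districts are those of $R$. Theorem~\ref{main} becomes the general transportability criterion of Lee, Correa and Bareinboim (2020), stated in terms of districts. In particular, it licenses every effect licensed by the theorems of Pearl and Bareinboim (2014).

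In the two-population setting of the latter paper, the answer now depends on the scale of the source experiments. Call $D$ \emph{sheltered from} a set $E$ if $E\cap\An_\emptyset(M)=\emptyset$ for all $M\in\cl_\emptyset(\cA(D))$.

\begin{corollary}
Let the target be only observed, and let there be one source, with selection set $S$, in which every small trial is possible.
\begin{enumerate}
\item Suppose every design is available in the source. The effect is transportable if and only if each needed district either avoids $S$, or has no hedge and is sheltered from $X$.
\item Suppose only the empty intervention is available on a large scale. The same statement holds with ``avoids $S$'' replaced by ``avoids $S$ and is sheltered from $S\cup X$.''
\end{enumerate}
\end{corollary}

\begin{proof}
The set $V\setminus D$ always isolates $D$, and $\emptyset$ isolates $D$ exactly when there is no hedge. For $W=V$ all cones are empty, so $V$ reproduces every family. For $W=\emptyset$ all borders are empty, and (R1) says that $D$ is sheltered from $S_k\cup X$.
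\end{proof}

\begin{example}
In each diagram of Figure~\ref{fig}, the target covers every needed district except $\{Y\}$, which has the hedge $\{X,Y\}$. For $\{Y\}$ the source satisfies (C1) and (C2), so the answer depends on (C3). In (a), the cone of $\{Y\}$ contains Age for $W=\emptyset$ and for $W=\{X\}$. Thus (R1) fails and the effect is not transportable. In (b), the set $W=\{C\}$ reproduces the aggregate $\{C\}$, and \eqref{formula} becomes \eqref{exformula}. In (c), the set $\{C_1\}$ reproduces the aggregate $\{C_3\}$, while $\{C_2\}$ and $\{C_1,C_2\}$ violate (R2) and $\emptyset$ violates (R1). Removing $\{C_1\}$ from the list makes the effect nontransportable, however the remaining interventions are mixed.
\end{example}

\begin{example}
Let $G$ have variables $X,Y,C$ and the single edge $X\to Y$. Let demand $Y$ read the aggregate $\{C\}$, and let supply $C$ read $\{Y\}$. The target supplies no data. Source 1 has $S_1=\{C\}$ and can assign $C$ on any scale. Source 2 has $S_2=\{Y\}$ and can do the same with $Y$. The needed districts $\{Y\}$ and $\{C\}$ are covered by sources 1 and 2, respectively. The calibration equations intersect the demand curve of one source with the supply curve of the other, and so find an equilibrium that neither source need reach if left alone.
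\end{example}

The design in \eqref{exformula} depends on measurements taken in the target. A do-calculus derivation, in contrast, names its experiments before any data are seen. We next determine when this is possible. Say that $D$ is \emph{rigidly covered} if it is covered with a set $W$ in (C3) for which the borders of all $M\in\cl_W(\cA(D))$ are contained in $X$.

\begin{theorem}\label{fixed}
The following are equivalent.
\begin{enumerate}
\item For every choice of finite state spaces there is a finite list of available designs, the same for all models, whose data determine $P^*(y\mid\po(x),z;\alpha)$ whenever $\alpha$ gives everyone $x$.
\item Every district of $R$ is rigidly covered.
\end{enumerate}
In that case \eqref{formula} holds with $\lambda_D$ giving everyone a single value $w$ of $W$, equal to $x$ on $W\cap X$ and arbitrary elsewhere.
\end{theorem}

\begin{proof}
Assume the second statement. Under the uniform policy every border is constant in the target, and the stated design gives it the same value. By Lemma~\ref{mimic} and (C1), $q_D(v;\lambda_D)=Q^*_\mu[D](v)$. Now \eqref{cond} gives \eqref{formula}, and only finitely many designs are used as $x$ and $D$ vary. The converse is proved in the Appendix.
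\end{proof}

In Example~\ref{ex2} the border is $\{C\}$, which is not contained in $X$. That effect is therefore transportable, although no fixed finite list of designs determines it in general.

\section{Conclusions}\label{conclusions}

When individuals respond to aggregates, a shared mechanism is useful only if it can be studied in the right environment. Theorem~\ref{main} decides from the diagram whether this can be arranged for all the mechanisms on which an effect depends. It also separates two tasks of an experiment. A large lottery creates the environment, and a small trial inside it removes confounding. The two may act on different variables, and the treatment of interest may never have to be given on a large scale. Theorem~\ref{fixed} says when the lottery has to be tuned to data.

Completeness is relative to the model and the designs considered. Individuals interact through population distributions, so interference along a sparse network is not covered. Equilibria are assumed unique. Assignment is by lottery, and designs that use individual covariates may reproduce further environments. Dependence on aggregates is assumed only to be continuous, and a known functional form could allow extrapolation to environments that no source attains. Finally, the results concern exact distributions. We have not studied how many designs, or how many observations, are needed to solve the calibration equations to a given accuracy.

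\appendix
\section{Appendix: Proofs of Necessity}

The argument has three parts. We first build a model in which a population failing (C3) stays away from the target's environment under every design. We then hide, in an uncovered district, a difference that appears only near that environment and only under interventions that isolate the district. Finally we pass the difference on to $Y$. Parity constructions on hedges are due to Shpitser and Pearl (2006), and the use of a separate coordinate for each hedge follows Lee, Correa and Bareinboim (2019).

\subsection{Layered Models}

Every variable will be a vector of bits, and sums of bits are taken modulo 2. An intervention sets all the bits of a variable. The policy sets all the bits of $X$ to zero, for everyone. A variable may also compute \emph{unrecorded} bits, which are not part of its state and cannot be read by its children. To avoid trivial state spaces, we first give every variable one independent fair bit.

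The bits are added in \emph{layers}. In a given layer, variable $i$ may use:
\begin{itemize}
\item its parents' bits in that layer;
\item private randomness, and randomness attached to the arcs at $i$;
\item continuous functions of the distribution of \emph{earlier} layers in $m_M$, for $M\in\cA_i$.
\end{itemize}
All sources of randomness are independent, each belongs to one layer, and each has the same law in all populations. The errors therefore respect the arcs of $G$. Mechanisms are the same in all populations unless stated otherwise.

For a fixed environment and intervention, the layers are independent. Under a design, the joint law of the first $j$ layers depends only on the aggregates of the first $j-1$. By induction, every design has a unique equilibrium, which varies continuously with the design. Appending a layer does not affect earlier ones. Positivity can be checked layer by layer.

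We use one elementary fact repeatedly.
\begin{quote}
\emph{Parity fact.} Put independent fair bits on the edges of a connected multigraph, and let $e_i$ be the sum of the bits at vertex $i$. Then $(e_i)$ is uniform on the vectors with sum zero. Consequently, the sums of the $e_i$ over disjoint nonempty sets that together omit some vertex are independent fair bits.
\end{quote}
This holds because the map from edge bits to $(e_i)$ is linear and, by connectedness, maps onto the vectors with sum zero.

\subsection{Keeping a Population Away from the Target's Environment}

\begin{lemma}\label{guard}
For any $D\subseteq V$ there are a layered model and a number $\delta>0$ with the following property. If (C3) fails for $D$ in population $k$, then every design $\lambda$ available in $k$ satisfies $\|m^k(\lambda)_M-\mu_M\|_1\ge\delta$ for some $M\in\cA(D)$.
\end{lemma}

\begin{proof}
We postpone positivity to the last step. Fix such a $k$ and a set $W\in\cW_k$, and let $\lambda(W)$ be the total weight that $\lambda$ gives to interventions on exactly $W$. An \emph{alarm} on an aggregate $M$ is a continuous function $h$ of $m_M$, with values in $[0,1]$, such that $h(\mu_M)=0$, while $h(m^k(\lambda)_M)>0$ whenever $\lambda(W)>0$.

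Since $W$ does not reproduce $\cA(D)$, there is a chain $M_1,\dots,M_s$ with $M_1\in\cA(D)$ and $M_{j+1}\in\cA(\An_W(M_j))$, whose last member violates (R1) or (R2). Let $K$ and $B$ be the cone and border of $M_s$. We add a layer that carries an alarm on $M_s$.

\emph{Case 1: (R1) fails.} Take $i\in K\cap(S_k\cup X)$. If $i\in X$, let $i$ emit the bit 1 in all populations. Otherwise let it emit 1 in population $k$ and 0 elsewhere, which is allowed because $i\in S_k$. Copy the bit along a directed path in $K$ from $i$ to $M_s$. The final bit is 0 in the target under the policy, and 1 in population $k$ under any intervention on exactly $W$. The probability that it equals 1 is an alarm.

\emph{Case 2: (R1) holds and (R2) fails.} There are $a\in\An_X(B)$ and $c\in K$ that are equal or joined by an arc. Give them a common fair bit. One directed path runs from $a$ to some $b\in B$ avoiding $X$, and then either ends at $b\in M_s$ or continues within $K$ to $M_s$. A second runs within $K$ from $c$ to $M_s$. By (R1), both avoid $X$. Copy the bit along the two paths, using separate coordinates. In the target under the policy, the two final bits agree. Under an intervention on exactly $W$, the first is a constant and the second is fair. The probability that they disagree is an alarm.

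Next suppose $h$ is an alarm on $M_{j+1}$. Some $i\in\An_W(M_j)$ reads $M_{j+1}$. In a new layer, let $i$ emit 1 with probability $h(m_{M_{j+1}})$, and copy this bit to $M_j$ along a path in $\An_W(M_j)$. The probability that the final bit equals 1 is zero in the target under the policy. In population $k$ it is at least $\lambda(W)\,h(m^k(\lambda)_{M_{j+1}})$. So it is an alarm on $M_j$, and by induction we obtain one on $M_1$.

Do this for all pairs $(k,W)$ in question, in separate layers. Every available design gives positive weight to some $W\in\cW_k$. Hence
\[
\max_{M\in\cA(D)}\|m^k(\lambda)_M-\mu_M\|_1>0
\]
for every such $k$ and every available $\lambda$. Finally, flip each bit independently with probability $\varepsilon$ as it is generated. For $0<\varepsilon<1$ the model is positive. By induction on the layers, the displayed quantity is jointly continuous in $(\lambda,\varepsilon)$. The available designs form a compact set, so the quantity has a positive lower bound for a sufficiently small $\varepsilon>0$.
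\end{proof}

\subsection{Passing a Parity to the Outcome}

Let $X,Y',Z'$ be disjoint, and form $A$ and $\Gamma$ for these sets as in Section~\ref{conditional}. Let $L$ be a component of $\Gamma$ that meets $Y'$. Suppose that, in the current layer, each $i\in L$ has computed an unrecorded bit $b_i$. A \emph{relay} completes the layer as follows.

Put a fresh fair bit on every edge of $L$. On an arc it is shared randomness. On an arrow it is generated and recorded at the tail, where the head can read it. Let $e_i$ be the sum of these bits at $i$. Every $i\in L\setminus(Y'\cup Z')$ picks a child in $A$, which necessarily lies in $L$. Each $i\in L$ records
\[
r_i=b_i+e_i+\eta_i+\sum_{w\text{ picked }i}r_w,
\]
where $\eta_i$ is a private bit equal to 1 with probability $1/4$. Under any intervention, the new bits of the unassigned variables have full support given the earlier bits. They are fixed functions of the $b_i$ of the unassigned variables, the assigned values and fresh randomness.

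\begin{lemma}\label{relay}
Consider two layered models whose last layers end with the same relay. Suppose that, in the target under the policy, the bits recorded in that layer before the relay have the same law in both models, while $\sum_{i\in L}b_i$ has different laws. Then the conditional laws of $Y'$ given $Z'$ under the policy are different.
\end{lemma}

\begin{proof}
The picks partition $L$ into trees rooted at the members of $L\cap(Y'\cup Z')$. At a root, $r_i$ is the sum of $b_w+e_w+\eta_w$ over its tree. The trees rooted in $Z'$ omit $L\cap Y'$. By the parity fact, the bits $r_i$ with $i\in L\cap Z'$ are fair, mutually independent, and independent of everything generated before the relay. Members of $Z'$ record no edge bits. So the last layer of $Z'$ has the same law in the two models.

The sum of $r_i$ over all roots is $\sum_{i\in L}(b_i+\eta_i)$, and
\[
\mathbb E(-1)^{\sum_{i\in L}(b_i+\eta_i)}=2^{-|L|}\,\mathbb E(-1)^{\sum_{i\in L}b_i}.
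\]
So the last layer of $(Y',Z')$ has different laws, and the conditional laws within that layer differ. The layers are independent under the policy, so conditioning also on the other layers of $Z'$ changes nothing.
\end{proof}

\subsection{Hiding a Difference in an Uncovered District}

\begin{lemma}\label{core}
Let $D$ be a district of $R(Y',Z')$ that is not covered. Then there are two layered models with the same data and different conditional laws of $Y'$ given $Z'$ under the policy.
\end{lemma}

\begin{proof}
\emph{Construction.} Both models begin with the layers of Lemma~\ref{guard}. Let a bar denote the marginal on those layers. For $i\in D$ put
\[
g_i(m)=\prod_{M\in\cA_i}\max\bigl\{0,\ 1-\|\bar m_M-\bar\mu_M\|_1/\delta\bigr\}.
\]
In a population $k$ with $i\in S_k$, use $g_i=0$ instead. We add one layer, in three steps.

First, let $F_1,\dots,F_n$ be all the hedges for $D$, where $n=0$ is allowed. For each $j$, put fresh fair bits on a spanning tree of arcs of $F_j$, and let each member of $F_j\setminus D$ choose a child in $F_j$. For $i\in F_j$, let $s_{ij}$ be the sum of the bits of tree $j$ at $i$ and of the bits $s_{wj}$ of those $w$ that chose $i$ for this $j$. The bit $s_{ij}$ is recorded if $i\notin D$ and unrecorded if $i\in D$. Each $i\in D$ also has an unrecorded private fair bit $s_{i0}$. Put
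\[
\sigma_j=\sum_{i\in D}s_{ij}\qquad(0\le j\le n).
\]
Following the choices leads from every member of $F_j$ into $D$. Hence, if $j\ge1$ and no member of $F_j$ is assigned, then $\sigma_j$ counts each tree bit twice and equals 0. Under any intervention, the recorded bits $s_{ij}$ of the unassigned variables are jointly uniform. Indeed, their sums of tree bits are uniform by the parity fact, and the recursion is an invertible triangular map.

Second, take a spanning tree of arcs of $D$. Give each of its vertices and each of its arcs an independent vector $\tau=(\tau_0,\dots,\tau_n)$ of bits. These vectors are uniform on the vectors of \emph{even} weight in the first model, and of \emph{odd} weight in the second. This is the only difference between the models. Each arc of the tree also carries a fresh fair bit, its \emph{mask}. A variable $i\in D$ is \emph{active} if its vector equals those on all its tree arcs and a private coin with success probability $g_i(m)$ succeeds. If $i$ is active, let $b_i$ be $\sum_j\tau_js_{ij}$ plus the masks at $i$. If not, let $b_i$ be a fresh private fair bit.

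Third, put $b_i=0$ outside $D$ and apply the relay on the component of $\Gamma$ containing $D$. The layer is positive.

\emph{The law of the $b_i$.} Fix an environment and an intervention, and condition on the randomness of the first step, the vectors and the coins. If some member of $D$ is assigned or inactive, the parity fact for the masks shows that the bits $b_i$ of the unassigned members of $D$ are independent and fair. Otherwise all the vectors equal a common $\tau$, and $(b_i)_{i\in D}$ is uniform subject to
\[
\sum_{i\in D}b_i=\tau\cdot\sigma .
\]
When no member of $D$ is assigned, the event that all are active is independent of the first step. It has the same probability $p=2^{-n(2|D|-2)}\prod_{i\in D}g_i(m)$ in both models. Given this event, $\tau$ is uniform on the even vectors or on the odd vectors, according to the model.

\emph{The data agree.} The layers of Lemma~\ref{guard} are identical in the two models, and so are their equilibria and the resulting values of $g_i$. Fix $k$, an available design, and a trial on $T\in\cT_k$. It suffices to show that the recorded $s_{ij}$ and the $b_i$ have the same joint law in both models. One of (C1)--(C3) fails in $k$.

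If (C1) fails, some $g_i$ is zero by definition. If (C3) fails, some $g_i$ is zero at the equilibrium, by Lemma~\ref{guard}. In these cases, and also when $T$ meets $D$, the bits $b_i$ in $D$ are fair and independent of each other and of the $s_{ij}$, in both models. In the remaining case (C2) fails and $T\cap D=\emptyset$, so $T$ misses some hedge $F_j$ and $\sigma_j=0$. Flipping $\tau_j$ maps the even vectors bijectively onto the odd ones and preserves $\tau\cdot\sigma$. The two laws agree again.

\emph{The effects differ.} In the target under the policy, every $g_i$ equals 1, so $p>0$. For $j\ge1$, tree $j$ has an arc from $D$ to some $w\notin D$. Since $D$ is a district of $A=\An_X(Y'\cup Z')$, we have $w\notin A$. Thus either $w\in X$, or every directed path from $w$ to $A$ passes through $X$. The bit on this arc therefore affects no recorded $s_{ij}$ at a parent of $D$, and it enters $\sigma_j$ exactly once. So $\sigma_j$ is fair. The same is true of $\sigma_0$, and different $j$ use independent randomness. Consequently
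\[
\mathbb E(-1)^{\sum_{i\in D}b_i}=p\,\Pr(\tau=0\mid\text{all members of $D$ are active}).
\]
This equals $2^{-n}p$ in the first model and 0 in the second. The recorded $s_{ij}$ have the same law in both, so Lemma~\ref{relay} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{main}, Part 2}

If a district of $R$ is not covered, apply Lemma~\ref{core} with $(Y',Z')=(Y,Z)$.

Otherwise there is a chain $M_1,\dots,M_s$, with $M_1\in\cA(R)$ and $M_{j+1}\in\cA(\An_X(M_j))$, such that $\An_X(M_s)$ has an uncovered district. Lemma~\ref{core}, applied with $(Y',Z')=(M_s\setminus X,\emptyset)$, gives two models with the same data and different $\mu_{M_s}$.

Suppose two layered models have the same data and give different values to $\mu_{M_j}(E)$ for some event $E$. If $j>1$, let $(Y',Z')=(M_{j-1}\setminus X,\emptyset)$, and if $j=1$, let $(Y',Z')=(Y,Z)$. In either case some $i\in R(Y',Z')$ reads $M_j$. Append the same layer to both models. In it, $b_i=1$ with probability $m_{M_j}(E)$, all other $b_w$ are zero, and a relay runs on the component containing $i$.

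Since the data determine the equilibrium of every available design, $m^k(\lambda)_{M_j}(E)$ is the same in the two models. So the enlarged models still have the same data. Under the policy, $b_i$ has different laws, and by Lemma~\ref{relay} the conditional laws of $Y'$ given $Z'$ differ. For $j>1$ this means that $\mu_{M_{j-1}}$ differs. Descending to $j=1$ yields two models with the same data and different effects. \qed

\subsection{Proof of the Converse in Theorem~\ref{fixed}}

Let $D$ be a district of $R$ that is not rigidly covered. Consider the populations $k$ in which no $W\in\cW_k$ reproduces $\cA(D)$ with all borders inside $X$. Every other population fails (C1) or (C2).

Repeat the construction of Lemma~\ref{guard} for these populations. There is one new case, in which $W$ reproduces $\cA(D)$ but the last aggregate $M_s$ of the chain has a border variable $b\notin X$. Let $b$ emit a bit with mean $\theta\in(0,1)$. Copy it to $M_s$ along a directed path, possibly of length zero, whose other vertices lie in the cone. By (R1), the path avoids $X$. Let $h$ be the absolute difference between $\theta$ and the mean of the final bit. Then $h=0$ in the target under the policy. Under a design $\lambda$, the mean is $c_\lambda+p_\lambda\theta$, where $c_\lambda$ and $p_\lambda$ do not depend on $\theta$, and $p_\lambda$ is the weight of the interventions that miss the path. If $\lambda(W)>0$, then $p_\lambda<1$, and $h$ vanishes for at most one value of $\theta$.

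The state spaces produced by this construction, followed by that of Lemma~\ref{core}, do not depend on $\theta$, $\varepsilon$ or $\delta$. Fix these state spaces, and take any finite list of available designs. Choose $\theta$ outside the finitely many exceptional values. Then $h$ acts as an alarm for all listed designs, and the rest of the proof of Lemma~\ref{guard} supplies $\varepsilon$ and $\delta$ for them. The proof of Lemma~\ref{core} uses the failure of (C3) only through this separation by $\delta$. It therefore gives two models that agree on all data from the listed designs and disagree on the effect of the uniform policy. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Baird, S., Bohren, J. A., McIntosh, C. and \"Ozler, B. (2018). Optimal design of experiments in the presence of interference. \emph{Review of Economics and Statistics} \textbf{100} 844--860.

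Bareinboim, E. and Pearl, J. (2012). Transportability of causal effects: Completeness results. In \emph{Proceedings of AAAI}.

Bareinboim, E. and Pearl, J. (2014). Transportability from multiple environments with limited experiments: Completeness results. In \emph{Advances in Neural Information Processing Systems} \textbf{27} 280--288.

Correa, J. D. and Bareinboim, E. (2020). General transportability of soft interventions: Completeness results. In \emph{Advances in Neural Information Processing Systems} \textbf{33}.

Correa, J. D., Lee, S. and Bareinboim, E. (2022). Counterfactual transportability: A formal approach. In \emph{Proceedings of ICML}, PMLR \textbf{162} 4370--4390.

Dadgostari, F. and Nazemi, N. (2026). Equilibrium causal digital twins: Validation, transport, and identification limits. arXiv:2607.21667.

Deaton, A. and Cartwright, N. (2018). Understanding and misunderstanding randomized controlled trials. \emph{Social Science \& Medicine} \textbf{210} 2--21.

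Du, X., Li, J., Liu, L., Cheng, D., Liu, J. and Le, T. D. (2026). Transportable causal effect estimation across networks under interference. arXiv:2608.18932.

Ejaz, A. and Bareinboim, E. (2026). Relational structural causal models. arXiv:2606.14892.

Garfinkel, I., Manski, C. F. and Michalopoulos, C. (1992). Micro experiments and macro effects. In \emph{Evaluating Welfare and Training Programs}. Harvard University Press.

Heckman, J. J., Lochner, L. and Taber, C. (1998). General-equilibrium treatment effects: A study of tuition policy. \emph{American Economic Review} \textbf{88} 381--386.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. In \emph{Proceedings of UAI} 217--224.

Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{Journal of the American Statistical Association} \textbf{103} 832--842.

Kivva, Y., Mokhtarian, E., Etesami, J. and Kiyavash, N. (2022). Revisiting the general identifiability problem. In \emph{Proceedings of UAI}, PMLR \textbf{180} 1022--1030.

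Lee, S. and Bareinboim, E. (2018). Structural causal bandits: Where to intervene? In \emph{Advances in Neural Information Processing Systems} \textbf{31}.

Lee, S., Correa, J. D. and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. In \emph{Proceedings of UAI} 389--398.

Lee, S., Correa, J. D. and Bareinboim, E. (2020). General transportability: Synthesizing observations and experiments from heterogeneous domains. In \emph{Proceedings of AAAI} \textbf{34} 10210--10217.

Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. \emph{Review of Economic Studies} \textbf{60} 531--542.

Pearl, J. and Bareinboim, E. (2014). External validity: From do-calculus to transportability across populations. \emph{Statistical Science} \textbf{29} 579--595.

Rabel, M. and Runge, J. (2026). Symmetries and causality: Causal effect identification beyond IID data. arXiv:2609.03697.

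Sherman, E. and Shpitser, I. (2018). Identification and estimation of causal effects from dependent data. In \emph{Advances in Neural Information Processing Systems} \textbf{31}.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{Proceedings of AAAI} 1219--1226.

Tian, J. (2004). Identifying conditional causal effects. In \emph{Proceedings of UAI} 561--568.

Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. In \emph{Proceedings of AAAI} 567--573.

Wager, S. and Xu, K. (2021). Experimenting in equilibrium. \emph{Management Science} \textbf{67} 6694--6715.

Weinstein, E. N. and Blei, D. M. (2024). Hierarchical causal models. arXiv:2401.05330.

Zhang, J., Kumor, D. and Bareinboim, E. (2020). Causal imitation learning with unobserved confounders. In \emph{Advances in Neural Information Processing Systems} \textbf{33}.

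\endgroup
\end{document}
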